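# Integral-Gain Allocation in Multiplier Dynamics Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional–integral multiplier feedback assigns one pair of gains to each constraint of an optimization problem. We determine the complexity of choosing these gains when the integral gains are free and the proportional gains obey a fixed bound, possibly zero. Deciding whether some choice makes a given nondegenerate local minimizer of a quadratic program locally exponentially stable is complete for the existential theory of the reals. So is deciding whether a prescribed local decay rate can be exceeded, even for strongly convex objectives with condition number arbitrarily close to one. Both results hold for sparse data with polynomially bounded numerators and denominators. Both problems remain NP-hard when positive instances are promised to have polynomially bounded gains and an inverse-polynomial margin, and some instances require doubly exponential gains. The constructions use pairs of nearly parallel constraints and a resonance mechanism by which modes of nearly equal frequency share their damping.

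## I. Introduction

Primal–dual gradient dynamics can be read as a feedback loop in which the Lagrange multipliers regulate the constraints [1], [2]. For the problem of minimizing $f(x)$ subject to $g(x)\le0$, Liu and Hu [3] study the proportional–integral (PI) law
$$
\dot x=-\nabla_xL(x,\mu),\qquad \dot\mu=K_p\tfrac{\mathrm d}{\mathrm dt}\Phi(x,\mu)+K_i\Phi(x,\mu).\tag{1}
$$
Here $L=f+\mu^\top g$, the signal $\Phi_j=\sqrt{\mu_j^2+g_j^2}-\mu_j+g_j$ is the Fischer–Burmeister residual, and $K_p\succeq0$ and $K_i\succ0$ are diagonal. With one active constraint, they find exactly which gains give stability or a prescribed decay rate. With several, they give a criterion for large gains and leave the general finite-gain characterization open.

We show that no such characterization can give a polynomial-time test for the existence of suitable integral gains, unless real polynomial systems can be decided in polynomial time. It suffices to consider
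$$
\min_{x\in\mathbb R^m}\ \tfrac12x^\top Hx-\mathbf 1^\top Jx\quad\text{s.t.}\quad Jx\le0,\tag{2}
$$
with $H$ symmetric and $J$ square and invertible. The origin is a strict local minimizer with multiplier $\mathbf 1$. The active gradients are independent and strict complementarity holds.

Fix a rational bound $\bar p\ge0$, and call the gains *admissible* if $K_p\preceq\bar pI$. The case $\bar p=0$ is pure integral feedback. Some bound is needed, because a large proportional gain always stabilizes the minimizer [3, Sec. III-A]. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. We prove three results.

1) Deciding whether admissible gains make the minimizer of (2) locally exponentially stable is $\exists\mathbb R$-complete. Deciding whether they can exceed a prescribed decay rate is $\exists\mathbb R$-complete even when $H\succ0$ is almost a multiple of the identity (Theorem 6).

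2) Both problems remain NP-hard when positive instances admit polynomially bounded gains with an inverse-polynomial margin. Unless $\mathrm P=\mathrm{NP}$, the best admissible decay rate of a strongly convex program has no fully polynomial-time approximation scheme (Theorem 7).

3) For some instances the target is attainable, but only with integral gains that are doubly exponential in $m$. Stable explicit Euler steps are then doubly exponentially small (Theorem 8).

### A. Related Work

1\. *Gain Selection in Multiplier Dynamics.* Convergence conditions for primal–dual and PI dynamics are given in [1], [2], [4], [5]. Diagonal preconditioners are often chosen from explicit formulas [6] or by minimizing a condition number, which is a quasiconvex problem [7, Sec. 3.1]. Our results concern the actual closed-loop spectrum. We take the linearization and the large-gain limit from [3]. Related stability problems with indefinite damping are treated in [8], [9].

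2\. *Complexity of Feedback Design.* Blondel and Tsitsiklis proved NP-hardness of several output-feedback problems with bounded or repeated gains [10]. Unrestricted static output feedback was recently shown to be NP-hard [11]–[13] and $\exists\mathbb R$-complete [14]. These results allow an arbitrary plant and an unstructured gain, and they do not cover (1). For the plants arising from (2), the problem with an unstructured integral gain is decided by a trace (Section II-A). Löfberg [11] also separates the parts of a reduction in frequency, using frequencies fixed by the plant. Here the gains set the frequencies, so their arrangement must be forced by stability itself. The encoding of arithmetic by addition and inversion is due to Abrahamsen, Adamaszek, and Miltzow [15]. Reaching doubly exponential scales by repeated powering is a standard device, also used there.

## II. Modal Coordinates and Resonance

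This section writes the linearization as a system of coupled oscillators and describes how its modes exchange damping.

### A. Linearization and Modal Coordinates

In the coordinates $\delta x$ and $\delta\nu:=\delta\mu-K_pJ\delta x$, the linearization of (1) at $(0,\mathbf 1)$ has the matrix [3, Sec. III-A]
$$
M:=\begin{bmatrix}-H_e&-J^\top\\K_iJ&0\end{bmatrix},\qquad H_e:=H+J^\top K_pJ.\tag{3}
$$
For $K_p=0$, this is also the linearization of the projected primal–dual flow. Define the decay margin $\gamma:=-\max\operatorname{Re}\operatorname{spec}M$. The equilibrium is locally exponentially stable iff $\gamma>0$, and it is unstable if $\gamma<0$.

Fix a target rate $r\ge0$. Write $Q:=J^\top K_iJ=U\Omega^2U^\top$, where $U$ is orthogonal and $\Omega=\operatorname{diag}(\omega_a)\succ0$ contains the *frequencies*. Set $X:=U^\top H_eU-2rI$. The coordinates $U^\top\delta x\mp i\Omega^{-1}U^\top J^\top\delta\nu$ transform $-2(M+rI)$ into
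$$
A:=\begin{bmatrix}X+2i\Omega&X+2rI\\X+2rI&X-2i\Omega\end{bmatrix},\qquad \min\operatorname{Re}\operatorname{spec}A=2(\gamma-r).\tag{4}
$$

Along a ray $K_i=\kappa K_0$, the expansion in [3, Sec. III-D] gives
$$
\lim_{\kappa\to\infty}\gamma=\tfrac12\min\{u^\top H_eu:\ u\text{ is a unit eigenvector of }J^\top K_0J\}.\tag{5}
$$
If $K_i$ could be a full matrix, the supremum of $\gamma$ would be $\operatorname{tr}H_e/(2m)$. The trace of $M$ gives the upper bound. To approach it, apply (5) with simple eigenvalues and an eigenbasis in which $H_e$ has constant diagonal, as in stabilization by rotation [8]. The difficulty therefore comes from using one gain per constraint.

### B. Damping Transfer Between Modes

The first proposition shows that coupling between distant frequencies has little effect. It does not require the eigenvalues to be simple or separated.

**Proposition 1 (Decoupling).** *For $\beta>0$ and an integer $d\ge1$, there is $C=C(\beta,d)$ with the following property. Let $W=\operatorname{diag}(w_a)$ be real of order $n$, and let $\|B_0\|,\|B_1\|\le\beta$. Suppose that $B_0$ is block diagonal up to a permutation, with blocks of order at most $d$. If $s$ is an eigenvalue of either $iW+B_0$ or $iW+B_1$, then the other matrix has an eigenvalue $s'$ with*
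$$
|\operatorname{Re}s'-\operatorname{Re}s|\le Cn\,\zeta^{1/d},\qquad \zeta:=\|\Delta_s(B_1-B_0)\Delta_s\|,
$$
*where $\Delta_s:=\operatorname{diag}\big((1+|s-iw_a|)^{-1/2}\big)$.*

The proof combines a weighted resolvent bound with continuation of eigenvalues; see Appendix A.1. We will often use the bound
$$
(\Delta_s)_{aa}(\Delta_s)_{bb}\le(1+|w_a-w_b|)^{-1/2},\tag{6}
$$
which holds for every $s$ by the triangle inequality.

Modes whose frequencies stay a bounded distance apart remain coupled. For example, take $J=I$, $K_p=0$, and
$$
H=\begin{bmatrix}1&4&4\\4&-1&4\\4&4&1\end{bmatrix}.
$$
Since $H_{22}<0$, formula (5) shows that every ray of diagonal gains is eventually unstable. Now take $K_i=\operatorname{diag}((\kappa-5)^2,\kappa^2,(\kappa+5)^2)$. By Proposition 1, stability for large $\kappa$ is governed by $-H-i\operatorname{diag}(-10,0,10)$. Its characteristic polynomial $s^3+s^2+51s+11$ is Hurwitz, so these gains are stabilizing for all large $\kappa$.

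The next proposition gives a cluster of modes in which any positive total damping, however small, can be shared equally. Its coordinates carry the labels $0,\dots,8$, and those labeled $2,\dots,8$ are called *ports*.

**Proposition 2 (Damping equalization).** *There are constants $\varrho,L>0$ and a symmetric integer matrix $E_\star$ of order $9$ with the following properties.*

1) *Its diagonal is $(-56,70,-2,\dots,-2)$, and its entries between distinct ports vanish.*

2) *For every real symmetric $Y$ with $\|Y-E_\star\|\le\varrho$, there is $w\in[-L,L]^9$ such that all eigenvalues of $Y+i\operatorname{diag}(w)$ have real part $\operatorname{tr}Y/9$.*

A triangle of couplings moves damping between modes at third order in a perturbation expansion. The implicit function theorem makes this transfer exact; see Appendix A.2.

## III. Balance Networks

This section introduces a network model, realizes it by a quadratic program, and uses it to express arithmetic.

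### A. Realization by a Quadratic Program

Let $\eta>0$ be small. A *balance network* is an orientation of a simple graph of maximum degree at most six. Each edge $e$ has a *weight* $c_e\in[-10,10]$ and a *width* $\eta_e\in\{\eta,2\eta\}$. Each node $v$ has an *offset* $\delta_v\in[-10,10]$.

Put $\phi(\rho):=\rho/(1-\rho)$. Given ratios $\rho_e\in(0,\eta_e^2]$, define the *loads* and *balances*
$$
\psi_e:=\frac{\phi(\rho_e)}{\phi(\eta_e^2)},\qquad D_v:=\delta_v+\sum_{e\text{ into }v}c_e\psi_e-\sum_{e\text{ out of }v}c_e\psi_e.
$$
The loads satisfy
$$
\rho_e/(2\eta_e^2)\le\psi_e\le\rho_e/\eta_e^2\le1.\tag{7}
$$

For $0<\tau\le1/2$, a *$\tau$-solution* consists of numbers $\lambda_v>0$ such that, for all edges $e=(u,v)$ and all nodes,
$$
\rho_e=\lambda_u/\lambda_v\le(1-\tau)\eta_e^2,\qquad D_v\ge\tau.
$$
An *approximate solution* consists of numbers $\lambda_v>0$ and $\rho_e\in(0,\eta_e^2]$ such that
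$$
\varepsilon_v:=\lambda_v^{-1/72}\le\eta,\qquad|\log(\rho_e\lambda_v/\lambda_u)|\le\varepsilon_u+\varepsilon_v,\qquad D_v\ge-\varepsilon_v.\tag{8}
$$

Set $r_0:=\|E_\star\|+1+2\bar p$. From now on, $r$ is a fixed rational number with $r=0$ or $r\ge r_0$. Constants in $O(\cdot)$ depend only on $\bar p$ and $r$.

**Proposition 3 (Realization).** *Let $C_0$ be a sufficiently large fixed integer. Given a balance network with $N$ nodes, rational data, and $\eta=1/(C_0N^{18})$, one can construct in polynomial time a program (2) with $m=18N$ and $\|H-2rI\|\le r_0$ such that the following hold.*

1) *If the network has a $\tau$-solution $\lambda$, then $K_p=\bar pI$ and some diagonal $K_i\succ0$ satisfy*
$$
\gamma\ge r+\eta^3\tau/36,\qquad\|K_i\|\le2\eta^{-444}\tau^{-36}\lambda_{\max}/\lambda_{\min}.
$$

2) *If admissible gains satisfy $\gamma\ge r$, then the network has an approximate solution in which every $\lambda_v$ is an eigenvalue of $Q$.*

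Each node becomes a copy of the cluster in Proposition 2. Only one diagonal entry of $E_\star$ is positive, so the target rate forces all nine frequencies of the node to stay close to a common value $\sqrt{\lambda_v}$. Each edge becomes two nearly parallel constraints, which move damping between its endpoints according to their frequency ratio. The balance $D_v$ measures the surplus damping left at the node. The construction and proof are in Appendix B.

### B. Arithmetic and Frequency Growth

A *reciprocal system* is a finite list of inequalities $L_\ell(y)\ge0$ in positive variables $y_1,\dots,y_n$. Each $L_\ell$ is a constant in $\frac12\mathbb Z\cap[-3,3]$ plus at most three terms $\pm y_j^{\sigma}$ with $\sigma=\pm1$. The list must include $2-y_j\ge0$ and $2-1/y_j\ge0$ for every $j$.

**Proposition 4 (Arithmetic).** *There is an absolute constant $C_1\ge1$ with the following property for $\eta\le1/C_1$. From a reciprocal system of length $S$, one can construct in polynomial time a balance network, called its core. The core has $N_0=O(S)$ nodes of degree at most four and offsets in $[-9,9]$, and its graph does not depend on $\eta$. Its balances $D_v^\circ$ satisfy the following.*

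1) *If the system is solvable and $0<\tau\le1/2$, there is $\lambda$ with $\lambda_{\max}/\lambda_{\min}=O(\eta^{-4})$ such that $\rho_e=\lambda_u/\lambda_v\le(1-\tau)\eta_e^2$ and $D_v^\circ\ge-C_1\tau$ throughout.*

2) *Let $\varepsilon\le1/(C_1N_0^2)$. Suppose that $\lambda_v>0$ and $\rho_e\in(0,\eta_e^2]$ satisfy $|\log(\rho_e\lambda_v/\lambda_u)|\le\varepsilon$ and $D_v^\circ\ge-\varepsilon$ throughout. Then some $y\in[1/2,2]^n$ satisfies $L_\ell(y)\ge-C_1N_0^2\varepsilon$ for all $\ell$.*

The proof uses a Möbius coordinate $y$ in which the load of an edge is affine in $y$, and the load of an oppositely oriented edge is affine in $1/y$; see Appendix C.1.

Deciding exact solvability requires doubly exponentially small errors. In view of (8), it is enough to force doubly exponentially large frequencies.

**Proposition 5 (Frequency growth).** *Let $\eta\le1/10$, let $T\ge2$ be an integer, and put $R:=2^{(73/72)^{T-1}}$. To any node $v$ of degree at most four, one can attach a subnetwork of $3T-1$ new nodes, called a tower of height $T$. It changes $D_v$ only by adding one load $\psi$, and it has the following properties.*

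1) *There is $\iota=\iota(\eta,T)>0$ such that every $\lambda_v>0$ extends to the tower with $\psi=\iota$, positive balances at the new nodes, and $\rho_e=\lambda_u/\lambda_{u'}<\eta_e^2$ on each new edge $e=(u,u')$.*

2) *Every approximate solution has $\lambda_v\ge R$ and $\psi\le4/R$.*

Each stage of a tower receives only a small load. It can keep its balance only if the next frequency is much higher; see Appendix C.2.

## IV. Complexity and Gain Costs

The *gain allocation problem* takes rational $H$, $J$, and $r\ge0$ as input, and asks whether some admissible gains give $\gamma>r$. Fix $\chi>0$. We consider two special cases.

- *Stabilization:* $r=0$.
- *Convex rate:* $H\succ0$ has condition number at most $1+\chi$, and $r$ is a fixed integer, sufficiently large in terms of $\bar p$ and $\chi$.

Call a family of instances *sparse and bounded* if $H$ is block diagonal with blocks of order nine, $J$ has at most two nonzero entries in each row and column, both matrices have norm $O(1)$, and all numerators and denominators are at most $m^{O(1)}$ in modulus.

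### A. Exact Complexity

**Theorem 6 (Completeness).** *For every fixed rational $\bar p\ge0$, gain allocation is $\exists\mathbb R$-complete under polynomial-time many-one reductions. It is $\exists\mathbb R$-hard in both the stabilization case and the convex rate case, on sparse and bounded instances. On each of these instances, either $\gamma>r$ for some admissible gains with $K_p=\bar pI$, or $\gamma<r$ for all admissible gains.*

The reduction attaches a tower to every node of a core. An exact solution of the polynomial system then gives positive balances. Conversely, gains with $\gamma\ge r$ give a residual so small that the system must be solvable. The proof is in Appendix D.1.

For $r=0$, the negative instances are unstable under all admissible gains, so hardness also holds for Lyapunov stability and asymptotic stability of (1). Moreover, $I+\alpha M$ is Schur for some $\alpha>0$ iff $M$ is Hurwitz. Choosing the gains together with a linearly stable Euler step is therefore $\exists\mathbb R$-complete as well.

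The large-gain criterion detects none of the positive instances. By (5) and property (B.4) below, every admissible ray has limiting margin at most $r-1/2$.

### B. Polynomially Bounded Gains

NP-hardness does not depend on doubly exponential gains or margins.

**Theorem 7 (Hardness with a margin).** *Fix a rational $\bar p\ge0$. In both cases, there is a constant $C$ such that it is NP-hard to distinguish the following alternatives on sparse and bounded instances:*

1) *some admissible gains with $\|K_i\|\le m^C$ give $\gamma\ge r+m^{-C}$;*

2) *all admissible gains give $\gamma<r$.*

The proof uses the core of a Boolean problem and needs no towers; see Appendix D.2. Since $r$ is constant in the convex rate case, an approximation of $\sup\gamma$ to a suitable inverse-polynomial relative error would distinguish the two alternatives. This excludes a fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

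### C. Gain and Discretization Costs

**Theorem 8 (Doubly exponential costs).** *Fix a rational $\bar p\ge0$. In both cases, there are $c>0$ and sparse and bounded instances with arbitrarily large $m$ on which $\gamma>r$ is attainable, but all admissible gains with $\gamma\ge r$ satisfy*
$$
\|K_i\|\ge2^{2^{cm}}.
$$
*For such gains and $\alpha>0$, the matrix $I+\alpha M$ is Schur only if $\alpha\le2^{-2^{cm}}$.*

A single tower provides these instances; see Appendix D.3. In particular, a successful gain may need exponentially many bits.

## V. Conclusion

Under a fixed bound on the proportional gains, allocating one integral gain per constraint is as hard as deciding a system of real polynomial equations. This holds for stabilizing a nonconvex quadratic program and for exceeding a prescribed rate on a strongly convex one. The hardness comes from resonant gains, which large-gain limits along rays do not detect.

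The results are worst-case statements about constant gains and local dynamics. Our constraint matrices have polynomially large condition numbers, with a large exponent. Whether the same hardness holds for orthonormal constraint normals remains open.

## Appendix A. Decoupling and Damping Equalization

This appendix proves the two spectral statements of Section II-B.

### A.1. Proof of Proposition 1

We may assume $\zeta>0$. Put $C':=(1+\beta)(3+2d\beta)$ and $t:=2C'\zeta^{1/d}$. All eigenvalues of both matrices have real part in $[-\beta,\beta]$. If $2nt\ge1$, any $s'$ therefore satisfies $|\operatorname{Re}s'-\operatorname{Re}s|\le4\beta nt$. So assume $2nt<1$.

Consider one block of $iW+B_0$. As its $B_0$ part is scaled from zero to one, its eigenvalues stay in the union of the discs of radius $\beta$ about its points $iw_a$. By continuity, they can be numbered $z_a$ so that $|z_a-iw_a|\le2d\beta$.

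Let $|z-s|\le1$, and suppose that $z$ has distance at least $t$ from $\operatorname{spec}(iW+B_0)$. Then
$$
1+|s-iw_a|\le2+2d\beta+|z-z_a|\le(3+2d\beta)|z-z_a|/t.
$$
Each block of $\Delta_s(zI-iW-B_0)\Delta_s$ thus has determinant of modulus at least $(t/(3+2d\beta))^d$. Its norm is at most $1+\beta$, so its inverse has norm at most $(C'/t)^d<1/\zeta$. Hence $z$ is not an eigenvalue of $iW+B_0+\theta(B_1-B_0)$ for any $\theta\in[0,1]$.

Follow a continuous eigenvalue path of this family, starting from $s$. While the path lies in the closed unit disc about $s$, it lies in a union of at most $n$ open discs of radius $t$. It therefore stays within $2nt<1$ of $s$ and never leaves the unit disc. Its endpoint is the required $s'$. ∎

### A.2. Proof of Proposition 2

Let $h:=(-56,70,-2,\dots,-2)$, indexed by $0,\dots,8$. Then $\sum_ah_a=\sum_aah_a=0$. Let $Z$ be the symmetric matrix whose only nonzero entries, up to symmetry, are
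$$
Z_{01}=1,\qquad Z_{1a}=1,\qquad Z_{0a}=-a(a-1)\qquad(2\le a\le8).
$$
For real $(t,w)$ near $(0,w^\star)$, where $w_a^\star:=a$, the matrix
$$
i\operatorname{diag}(w)+tZ+t^3\operatorname{diag}(h)\tag{A.1}
$$
has simple analytic eigenvalues. Since $Z$ has zero diagonal, their perturbation series [16, Ch. II] is
$$
z_a=iw_a-it^2\sum_{b\ne a}\frac{Z_{ab}^2}{w_a-w_b}+t^3\Big[h_a-\sum_{b,c\ne a}\frac{Z_{ab}Z_{bc}Z_{ca}}{(w_a-w_b)(w_a-w_c)}\Big]+O(t^4).
$$
Thus $F_a(t,w):=t^{-3}\operatorname{Re}z_a$ extends analytically to $t=0$, and
$$
F_a(0,w)=-2+\frac{2a(a-1)}{(w_a-w_0)(w_a-w_1)}\qquad(a\ge2).\tag{A.2}
$$
Take the real part of the trace of (A.1) and the imaginary part of the trace of its square. They give
$$
\sum_aF_a(t,w)=0,\qquad\sum_aw_aF_a(0,w)=\sum_aw_ah_a.\tag{A.3}
$$
Equations (A.2) and (A.3) imply $F(0,w^\star)=0$.

We claim that the derivative of $(F_1,\dots,F_8)$ with respect to $(w_1,\dots,w_8)$ is invertible there. Let $\dot w$ lie in its kernel, with $\dot w_0=0$. The first identity in (A.3) shows that $F_0$ is also stationary in this direction. Equation (A.2) gives $\dot w_a=a\dot w_1/(2a-1)$ for $a\ge2$. Differentiating the second identity gives
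$$
0=\sum_ah_a\dot w_a=2\dot w_1\sum_{a=2}^8\Big(a-\frac a{2a-1}\Big).
$$
Hence $\dot w=0$.

By the implicit function theorem, for every small $t$ there is $w(t)$ at which $F=0$ and this derivative is invertible. Fix such a $t$ with $1/t$ an integer, and define $E_\star:=\operatorname{diag}(h)+t^{-2}Z$. Part 1) holds by construction.

The matrix $E_\star+i\operatorname{diag}(t^{-3}w(t))$ has simple, purely imaginary eigenvalues. Apply the implicit function theorem again, with $Y$ as the parameter, to the equations stating that eigenvalues $1,\dots,8$ of $Y+i\operatorname{diag}(w)$ have real part $\operatorname{tr}Y/9$. They have a bounded solution $w$ for $Y$ near $E_\star$. The trace gives the same real part for the remaining eigenvalue. ∎

## Appendix B. Realization of Balance Networks

This appendix proves Proposition 3. Since $N\eta^{1/18}=C_0^{-1/18}$, every quantity of order $O(N\eta^{1/18})$ can be made as small as needed by the choice of $C_0$.

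### B.1. Construction

For each original node $v$, add a *ground node* with offset $1$, and an edge from it to $v$ of weight $0$ and width $\eta^{150}$. The enlarged graph has $2N$ nodes of degree at most seven. Give each node nine coordinates labeled $0,\dots,8$. Assign distinct ports to its incident edges.

For an edge $e$ with tail port $a$ and head port $b$, impose
$$
x_b+\eta_ex_a\le0,\qquad x_b-\eta_ex_a\le0.
$$
We call $a$ and $b$ *partners*. For each coordinate $a$ without a partner, impose $x_a\le0$. These rows form an invertible matrix $J$, and $J^\top J$ is diagonal with norm $2$.

Put $\vartheta_e:=\eta_e^2/(1+\eta_e^2)$. Define $E$ by starting with one block $E_\star$ per node and making two diagonal corrections. First, add $\eta^3c_e/\vartheta_e$ at the head port of each edge $e$. Second, adjust the entry with label $0$ at each node $v$ so that its block has trace
$$
\operatorname{tr}E_v=\eta^3\Big(\delta_v+\sum_{e\text{ into }v}c_e-\sum_{e\text{ out of }v}c_e\Big).\tag{B.1}
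$$
All corrections are $O(\eta)$, because $\operatorname{tr}E_\star=0$ and ground edges have weight zero. Finally, set
$$
H:=E+2rI-\bar pJ^\top J.
$$
Then $\|H-2rI\|\le r_0$. For admissible gains,
$$
H_e-2rI=E-G,\qquad G:=J^\top(\bar pI-K_p)J\succeq0.
$$
The only off-diagonal entries of $G$ join partners, and they are $O(\eta)$.

### B.2. Modal Structure

A coordinate without a partner is an eigenvector of $Q$, and its frequency can be chosen freely. On an edge whose constraints have integral gains $k_\pm$, the block of $Q$ in the order $(b,a)$ is
$$
k\begin{bmatrix}1&\eta_ez\\\eta_ez&\eta_e^2\end{bmatrix},\qquad k:=k_++k_-,\quad z:=\frac{k_+-k_-}{k}\in(-1,1).
$$
Denote its eigenvalues by $\omega_b^2>\omega_a^2$, and set $\rho_e:=\omega_a^2/\omega_b^2$. Its determinant and trace give
$$
\frac{\rho_e}{(1+\rho_e)^2}=\frac{\eta_e^2(1-z^2)}{(1+\eta_e^2)^2}.
$$
Hence the attainable frequency pairs are exactly those with $0<\rho_e\le\eta_e^2$, and each is attained with $z\ge0$.

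Choose the columns of $U$ on this edge as $U_b=(\cos\theta_e,\sin\theta_e)$ and $U_a=(-\sin\theta_e,\cos\theta_e)$, with $\cos\theta_e\ge0$. The ratio of the first diagonal entry to the trace gives $\cos^2\theta_e+\rho_e\sin^2\theta_e=(1+\rho_e)/(1+\eta_e^2)$. Therefore
$$
\sin^2\theta_e=\frac{\eta_e^2-\rho_e}{(1+\eta_e^2)(1-\rho_e)}=\vartheta_e(1-\psi_e).\tag{B.2}
$$
In particular, $\|U-I\|=O(\eta)$. We record three properties of $X=U^\top(E-G)U$, valid for all admissible gains.

*Traces.* We have $E_{ab}=0$ and $E_{bb}-E_{aa}=\eta^3c_e/\vartheta_e$. By (B.2),
$$
U_b^\top EU_b=E_{bb}-\eta^3c_e(1-\psi_e),\qquad U_a^\top EU_a=E_{aa}+\eta^3c_e(1-\psi_e).
$$
Together with (B.1) and $G\succeq0$, this shows that the diagonal block $X_v$ at node $v$ satisfies
$$
\operatorname{tr}X_v\le\eta^3D_v,\quad\text{with equality if }K_p=\bar pI.\tag{B.3}
$$

*Signs.* Up to an error of norm $O(\eta)$, the matrix $X$ equals $\bigoplus E_\star$ minus a nonnegative diagonal matrix. Its part between distinct nodes therefore has norm $O(\eta)$, and
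$$
X_{aa}\le-1\quad\text{unless $a$ has label }1.\tag{B.4}
$$

*Sparsity.* The column $U_a$ is supported on $a$ and its partner, if there is one. An off-diagonal entry of $E-G$ either joins partners, or joins a coordinate with label $0$ or $1$ to a coordinate of the same node. Coordinates with labels $0$ and $1$ have no partners. Hence
$$
X_{ab}=0\quad\text{unless $a$ and $b$ lie in the same node or in adjacent nodes.}\tag{B.5}
$$

Below, we index the matrix (4) by pairs $(a,\pm)$. We write $A=iW+B_1$, where $W:=\operatorname{diag}(2\Omega,-2\Omega)$ and $\|B_1\|=O(1)$.

### B.3. From Solutions to Gains

Rescale a given $\tau$-solution so that $\lambda_{\min}=1$, and assign the value $\eta^{300}\lambda_v/2$ to the ground node of $v$. The defining inequalities then hold on the enlarged graph.

Take $K_p=\bar pI$. Let $X^\circ$ be the matrix $X$ determined by these ratios through (B.2), with all $\theta_e\ge0$. Each block $X_v^\circ$ equals $E_\star+O(\eta)$ and has trace at least $\eta^3\tau$. Proposition 2 supplies a detuning $w_a\in[-L,L]$ for each coordinate. Set
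$$
\xi:=(\eta^4\tau)^{18},\qquad\kappa:=\eta^{-150}/\xi,\qquad\omega_a:=\kappa\sqrt{\lambda_v}+w_a/2\quad(a\in v).
$$
The detunings change each edge ratio by a factor $1+O(\xi)$, so the new ratios are still below $\eta_e^2$. These frequencies are therefore realized by positive gains with $\theta_e\ge0$. By (B.2), $\|X-X^\circ\|=O(\xi^{1/2})$.

Let $B_0$ consist of the blocks $X_v^\circ$, once for each sign. Up to conjugation and an imaginary shift, the blocks of $iW+B_0$ are those of Proposition 2. All their eigenvalues have real part at least $\eta^3\tau/9$.

Within these blocks, $B_1-B_0$ is $O(\xi^{1/2})$. By (B.5), each row and column has $O(1)$ other nonzero entries, and each such entry joins opposite signs or adjacent nodes. The corresponding entries of $W$ differ by at least a constant times $1/\xi$. Thus (6) gives $\zeta=O(\xi^{1/2})$ for every $s$. Proposition 1 with $d=9$ yields
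$$
2(\gamma-r)\ge\eta^3\tau/9-O(N\eta^4\tau)\ge\eta^3\tau/18.
$$
Every integral gain is at most $\max_a\omega_a^2\le2\kappa^2\lambda_{\max}$. This proves part 1).

### B.4. From Gains to Approximate Solutions

Suppose that admissible gains give $\gamma\ge r$. Then no eigenvalue of $A$ has negative real part.

*Step 1: the frequencies of a node differ by at most $8\eta^{-2}$.* Otherwise, a gap larger than $\eta^{-2}$ splits the coordinates of some node into two nonempty sets $S$ and $S'$. Name them so that label $1$ lies in $S'$. Obtain $B_0$ from $B_1$ by keeping the diagonal blocks on $S\times\{\pm\}$, on $S'\times\{\pm\}$, and on $v\times\{\pm\}$ for every other node $v$.

By (B.4), the block of $iW+B_0$ on $S\times\{\pm\}$ has an eigenvalue $s$ with $\operatorname{Re}s\le-1$. The deleted entries between distinct nodes form a matrix of norm $O(\eta)$. There are $O(1)$ deleted entries between $S$ and $S'$, and each has weight at most $\eta$ by (6). Hence $\zeta=O(\eta)$. Proposition 1 with $d=18$ gives an eigenvalue of $A$ with real part at most $-1+O(N\eta^{1/18})<0$, a contradiction.

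*Step 2: the original nodes have large frequencies.* The symmetric matrix
$$
P(s):=s^2I+s(X+2rI)+\Omega^2
$$
satisfies $\det P(s)=\det(sI-M)$. It is nonsingular for real $s>-r$ and positive definite for large $s$. It is therefore positive definite for all $s>-r$.

Let $a$ and $b$ be the tail and head ports of the ground edge of $v$, and put $h:=X_{aa}+2r$. By (B.4), $-h/2>-r$. Thus $P(-h/2)_{aa}>0$, that is, $\omega_a^2>h^2/4$. Moreover, $|h|\ge1$. This follows from (B.4) if $r=0$, and from $H_e\succeq I$ if $r\ge r_0$. Define $\lambda_v:=\omega_b^2$. Then
$$
\lambda_v\ge\eta^{-300}/4,\qquad\varepsilon_v=\lambda_v^{-1/72}\le\eta^4.
$$
By Step 1, every coordinate $a'\in v$ satisfies
$$
|\log(\omega_{a'}^2/\lambda_v)|=O(\eta^{-2}\lambda_v^{-1/2})\le\varepsilon_v.
$$
This proves the first two conditions in (8), with the ratios $\rho_e$ of Appendix B.2.

*Step 3: the balances are almost nonnegative.* The head $v'$ of any edge is an original node. By Steps 1 and 2, its frequencies are at least $\sqrt{\lambda_{v'}}/2$. The frequencies of the tail node are at most
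$$
2\eta\big(\sqrt{\lambda_{v'}}+8\eta^{-2}\big)+8\eta^{-2}\le\sqrt{\lambda_{v'}}/10.
$$
Thus frequencies at adjacent nodes differ by a factor of at least five.

Fix an original node $v$, and let
$$
\mathcal I:=\{(a,+):\ \sqrt{\lambda_v}/2\le\omega_a\le2\sqrt{\lambda_v}\}.
$$
Now obtain $B_0$ from $B_1$ by keeping one block of order nine for each node and each sign. Two adjacent nodes cannot both meet $\mathcal I$. By (B.5), $B_1-B_0$ therefore vanishes on $\mathcal I\times\mathcal I$.

By (B.3), the block of $iW+B_0$ on $v\times\{+\}$ has an eigenvalue $s$ with $\operatorname{Re}s\le\eta^3D_v/9$. Step 1 gives $|s-2i\sqrt{\lambda_v}|=O(\eta^{-2})$. The entries of $\Delta_s$ outside $\mathcal I$ are then $O(\lambda_v^{-1/4})$, and hence $\zeta=O(\lambda_v^{-1/4})$. Proposition 1 with $d=9$ gives
$$
0\le\eta^3D_v/9+O(N\varepsilon_v^2).
$$
Since $\varepsilon_v\le\eta^4$, we obtain $D_v\ge-O(N\eta)\varepsilon_v\ge-\varepsilon_v$. This proves part 2). ∎

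## Appendix C. Network Constructions

This appendix constructs the cores and towers of Section III-B.

### C.1. Proof of Proposition 4

Define
$$
\mathcal Y(x):=\frac{x-\eta^2}{1-\eta^2x},\qquad q:=\frac{4(1-\eta^4)}{1-4\eta^2}\le5.
$$
Direct substitution shows that $\mathcal Y(1/x)=1/\mathcal Y(x)$. It also shows that an edge of width $2\eta$ satisfies
$$
\rho_e=\eta^2x\quad\Longrightarrow\quad q\psi_e-\eta^2=\mathcal Y(x).\tag{C.1}
$$

*Trees.* Build a reference tree $\mathcal T_0$ and one tree $\mathcal T_j$ per variable. Each consists of a path starting at its root, with *levels* $0,1,0,1,\dots$, and pendant nodes attached to distinct path nodes. The level of a pendant node differs by one from that of its parent.

The tree $\mathcal T_0$ has one pendant *test node* of level $0$ for each inequality. The tree $\mathcal T_j$ has one pendant *terminal* of level $-\sigma$ for each occurrence of $y_j^\sigma$. Paths with twice as many nodes as pendant nodes suffice.

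Tree edges have width $\eta$ and point from the lower level to the higher. Give an edge weight $1$ if the parent is its head, and weight $-1$ otherwise. Starting from zero offsets, add $-1$ at the parent and $1$ at the child. Each tree edge then contributes $-(1-\psi_e)$ to the balance of the parent and $1-\psi_e$ to that of the child.

*Term edges.* For each term $\alpha y_j^\sigma$ of $L_\ell$, join its terminal to the test node of $L_\ell$. This edge has width $2\eta$ and weight $\sigma\alpha q$, and it points from the lower level to the higher. Add $-\alpha\eta^2$ to the offset of the test node and $6$ to that of the terminal. Finally, add the constant of $L_\ell$ to the offset of its test node.

Each term contributes $\alpha(q\psi_e-\eta^2)$ to the balance of its test node. Every terminal has balance at least one. The stated bounds on size, degree, and offsets hold.

*Proof of 1).* Given a solution $y$, set $x_0:=1$ and $x_j:=\mathcal Y^{-1}(y_j)$. The number $x_j$ lies between $y_j$ and $1$, so $x_j\in[1/2,2]$. For $v\in\mathcal T_j$, put
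$$
\lambda_v:=x_j\big((1-\tau)\eta^2\big)^{-\operatorname{level}(v)}.
$$
Then $\lambda_{\max}/\lambda_{\min}=O(\eta^{-4})$. Tree edges have ratio $(1-\tau)\eta^2$ and load $1-O(\tau)$. Term edges have ratio $(1-\tau)\eta^2x_j^\sigma\le(1-\tau)\eta_e^2$, and (C.1) gives $q\psi_e-\eta^2=y_j^\sigma+O(\tau)$. Thus path nodes have balance $O(\tau)$ and test nodes have balance $L_\ell(y)+O(\tau)$.

*Proof of 2).* At a path node, the sum of $1-\psi_e$ over its child edges is at most $\varepsilon$ plus the same quantity for its parent edge. At a root, this sum is at most $\varepsilon$. All these quantities are nonnegative, so induction gives $1-\psi_e\le N_0\varepsilon$ on every tree edge. By (7), $\log(\rho_e/\eta^2)=O(N_0\varepsilon)$ there.

Let $x_j$ be the value of $\lambda$ at the root of $\mathcal T_j$, divided by its value at the root of $\mathcal T_0$. Summing logarithms along the tree paths shows that each term edge has
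$$
\rho_e=\eta^2x_j^\sigma\exp\big(O(N_0^2\varepsilon)\big).
$$
Both signs of $\sigma$ occur for every $j$, and $\rho_e\le4\eta^2$. Hence $x_j\in[1/5,5]$ and $y_j:=\mathcal Y(x_j)\in[1/6,6]$.

By (C.1), the test node of $L_\ell$ has balance $L_\ell(y)+O(N_0^2\varepsilon)$. Thus $L_\ell(y)\ge-O(N_0^2\varepsilon)$ for all $\ell$. The range inequalities place each $y_j$ within $O(N_0^2\varepsilon)$ of $[1/2,2]$. Projection onto the box changes each $L_\ell$ by the same order. ∎

### C.2. Proof of Proposition 5

Add nodes $s_0,\dots,s_T$ and $o_1,\dots,o_{T-1}$ with offset $2$, and nodes $t_1,\dots,t_{T-1}$ with offset $0$. Write $o_0:=s_0$ and $t_T:=v$. Add the following edges of width $\eta$:

- $s_j\to s_{j-1}$ and $o_{j-1}\to t_j$, of weight $0$, for $1\le j\le T$;
- $s_j\to t_j$, of weight $1$, for $1\le j\le T$;
- $t_j\to o_j$, of weight $1$, for $1\le j<T$.

The nodes $s_j$ and $o_j$ always have balance at least one. The balance of $v$ gains the load $\psi:=\psi_{s_Tt_T}$, and
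$$
D_{t_j}=\psi_{s_jt_j}-\psi_{t_jo_j}\qquad(j<T).
$$

*Proof of 1).* Put $\lambda_{s_j}:=(\eta^2/2)^j$. Choose $\lambda_{t_1},\lambda_{o_1},\lambda_{t_2},\dots,\lambda_{t_T}$ in this order, each large enough that its incoming edges have ratio below $\eta^2$. When choosing $\lambda_{o_j}$, also ensure $\psi_{t_jo_j}<\psi_{s_jt_j}$. Let $\iota$ be the resulting load $\psi$. A common rescaling gives any prescribed $\lambda_v$ and changes no ratio.

*Proof of 2).* By (8), all values of $\lambda$ are at least one. On each tower edge $e=(u,u')$, the numbers $\rho_e$ and $\lambda_u/\lambda_{u'}$ agree within a factor of two. In particular, $\lambda_u\le2\eta^2\lambda_{u'}$.

Put $R_j:=\lambda_{t_j}/\lambda_{s_0}$, so that $2\le R_j\le\lambda_{t_j}$. By (7) and $\lambda_{s_j}\le2\eta^2\lambda_{s_0}$,
$$
\psi_{s_jt_j}\le\frac{2\lambda_{s_j}}{\eta^2\lambda_{t_j}}\le\frac4{R_j}.
$$
For $j<T$, the inequality $D_{t_j}\ge-\varepsilon_{t_j}$ then gives $\psi_{t_jo_j}\le5R_j^{-1/72}$. Using (7) again,
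$$
\lambda_{t_j}/\lambda_{o_j}\le4\eta^2\psi_{t_jo_j}\le R_j^{-1/72}.
$$
Since $\lambda_{t_{j+1}}\ge\lambda_{o_j}$, we obtain $R_{j+1}\ge R_j^{73/72}$. Hence $R_T\ge R$, which proves both claims. ∎

## Appendix D. Complexity and Cost Proofs

This appendix proves the theorems of Section IV by applying Proposition 3. In the convex rate case, take an integer $r\ge r_0$ with $(2r+r_0)/(2r-r_0)\le1+\chi$. Then $\|H-2rI\|\le r_0$ gives the required convexity and condition number.

The matrix $E_\star$ and the constants $C_0$ and $r$ are fixed parts of each reduction. We construct the graph first and then set $\eta=1/(C_0N^{18})$. Every entry of $H$ and $J$ is one of finitely many fixed rational functions of $\eta$, so the instances are sparse and bounded.

### D.1. Proof of Theorem 6

*Membership.* By Lyapunov's theorem, $\gamma>r$ iff there are real matrices $Z_1,Z_2$ such that $P:=I+Z_1Z_1^\top$ satisfies
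$$
(M+rI)^\top P+P(M+rI)=-I-Z_2Z_2^\top.
$$
Together with the gain constraints, this is an existential formula of polynomial length.

*Hardness.* We use two published results.

First, the following problem is $\exists\mathbb R$-complete [15, Def. 5 and Thm. 7]: decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_k$, and $y_iy_j=1$ has a solution in $[1/2,2]^n$.

Second, consider a basic closed semialgebraic set in $\mathbb R^n$, $n\ge2$, defined by $l$ polynomials, and a further polynomial $F$. Suppose that all these polynomials have integer coefficients of modulus at most $B$ and degrees at most an even number $d$. If the minimum of $F$ over a compact connected component of the set is nonzero, then its modulus is at least [17, Thm. 1]
$$
\big(2^{4-n/2}\max\{B,2n+2l\}\,d^n\big)^{-n2^nd^n}.
$$

Take an instance of the first problem, of length $S$ and with $n\ge2$. Let $F$ be the sum of the squared residuals of its equations. If the instance has no solution, the bound with $d=4$ gives
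$$
\min_{[1/2,2]^n}F\ge2^{-2^{O(S)}}.\tag{D.1}
$$
Rewrite $y_iy_j=1$ as $y_i-1/y_j=0$, replace each equation by two inequalities, and add the range inequalities. This gives a reciprocal system. Form its core, and attach to every core node a tower of height $T$, where $T$ is a sufficiently large fixed multiple of $S$. The network has $O(S^2)$ nodes.

Suppose that the instance is solvable. Apply Proposition 4.1 with $\tau\le1/2$ and $C_1\tau<\iota$, and extend $\lambda$ by Proposition 5.1. All balances are positive and all ratio bounds are strict. Hence the network has a $\tau'$-solution for some $\tau'>0$. Proposition 3.1 gives $\gamma>r$ with $K_p=\bar pI$.

Conversely, suppose that admissible gains give $\gamma\ge r$. Proposition 3.2 provides an approximate solution. By Proposition 5.2, its restriction to the core satisfies the hypotheses of Proposition 4.2 with $\varepsilon:=5R^{-1/72}$. We obtain $y\in[1/2,2]^n$ with $F(y)=O(SN_0^4\varepsilon^2)$. By the choice of $T$, this is below the bound (D.1), so the instance is solvable. ∎

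### D.2. Proof of Theorem 7

We reduce from one-in-three satisfiability without negations, which is NP-complete [18]. It asks whether truth values can be assigned so that each given triple of variables contains exactly one true variable. Encode false by $1/2$ and true by $2$, using the equations
$$
y_j+1/y_j=5/2\ \text{ for each variable},\qquad y_i+y_j+y_k=3\ \text{ for each triple}.
$$
Form the core of the corresponding reciprocal system, and add $\eta$ to every offset.

Suppose that the instance is satisfiable. Proposition 4.1 gives a $\tau$-solution with $\tau=\eta/(C_1+1)$ and $\lambda_{\max}/\lambda_{\min}=O(\eta^{-4})$. Since $1/\eta=O(m^{18})$, Proposition 3.1 gives the first alternative.

Conversely, suppose that admissible gains give $\gamma\ge r$. By Proposition 3.2, the hypotheses of Proposition 4.2 hold with $\varepsilon=2\eta$. Hence some $y\in[1/2,2]^n$ satisfies all the equations up to $O(N^2\eta)$. Each $y_j$ is then within $O(N^2\eta)$ of $1/2$ or $2$. After rounding, each triple has a sum in $\{3/2,3,9/2,6\}$ that is within $O(N^2\eta)<1$ of $3$. The rounded assignment is therefore satisfying. ∎

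### D.3. Proof of Theorem 8

Take one node $v$ with offset $1$ and attach a tower of height $T$. Then $N=3T$ and $m=54T$. Propositions 5.1 and 3.1 show that $\gamma>r$ is attainable.

If admissible gains give $\gamma\ge r$, Propositions 3.2 and 5.2 yield
$$
2\|K_i\|\ge\|Q\|\ge\lambda_v\ge R=2^{(73/72)^{T-1}}.
$$
By (4), every eigenvalue $s$ of $M$ satisfies $|\operatorname{Re}s|=O(1)$. On the other hand,
$$
\sum_s|s|^2\ge-\operatorname{tr}M^2=2\operatorname{tr}Q-\operatorname{tr}H_e^2\ge2R-O(m).
$$
For large $T$, some eigenvalue thus has $|s|^2\ge R/(2m)$. The condition $|1+\alpha s|<1$ requires $\alpha<2|\operatorname{Re}s|/|s|^2=O(m/R)$. Both stated bounds follow for a sufficiently small $c>0$ and all large $T$. ∎
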